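# On tolerance of discrete systems with respect to liveness properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tolerance of a controller, introduced by Meira-Góes, Kang, Lafortune and Tripakis, is the family of maximal sets of transitions that can be added to its environment without breaking a property. They computed it efficiently for invariance and left richer properties open. We work in their model, where any transition may be added. For every fixed ω-regular property that is positional, meaning that memory is never needed to enforce it, we list the tolerance of a memoryless controller with polynomial delay. For Rabin and parity conditions, we do so even when the condition is part of the input. We then prove a dichotomy. Fix a Boolean combination of "infinitely often" conditions, required under strong fairness assumptions given in the input. The tolerance of memoryless controllers can be listed with polynomial delay if the combination is positional. Otherwise, it has no output-polynomial algorithm unless P = NP. The same lower bound holds for generalized Büchi conditions, for one fixed ω-regular property, and for Rabin conditions when the controller has one bit of memory.

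## 1 Introduction

A controller is verified against a model of its environment, and the real environment may have transitions that the model lacks. Meira-Góes et al. [1] proposed to compute the resulting margin explicitly. They call a set of added transitions a *perturbation*. The *tolerance* of a controller is the family of maximal perturbations under which a given property still holds.

For an invariance property and a controller that selects only invariant actions, they showed that the tolerance has one element, computable in polynomial time. For other properties, they model check every set of transitions. They asked for efficient methods, naming safety and liveness as targets. Later work treats safety by exponential search [2,3]. To our knowledge, no better general method was known for liveness.

Liveness raises two difficulties. A violation is a cycle, which may need many added transitions that are individually harmless. The tolerance may also have exponentially many elements. The natural question is therefore: *for which properties can the tolerance be computed at a polynomial cost per element?*

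We relate this question to the memory needed to enforce the property. Our contributions are the following.

- For every fixed positional ω-regular property, we list the tolerance of a memoryless controller with polynomial delay (Theorem 1).
- For Rabin conditions and memoryless controllers, we obtain a delay that is also polynomial in the size of the condition (Theorem 2).
- For Boolean combinations of "infinitely often" conditions under strong fairness, we show that positionality is exactly the boundary of tractability for memoryless controllers, unless P = NP (Theorem 3).
- Unless P = NP, positionality cannot be dropped from Theorem 1, and memorylessness cannot be dropped from Theorem 2 (Theorem 4).

Proofs are in the Appendix.

## 2 Motivating example

A drone has a charging base $0$ and inspects sites $1,\dots,k$. It starts at the base and must return there infinitely often. Wind may cause moves that the model does not contain.

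Suppose the drone follows the tour $0\to1\to\dots\to k\to0$. Drifting to a later site is harmless, whereas drifting backward or being held at a site can trap it forever. The tolerance has one element.

Now suppose the drone flies from the base to any site and directly back. A drift from site 1 to site 2 is tolerable, and so is the opposite drift, but the two together are not. The tolerance has one element for each of the $k!$ orders of the sites.

An efficient algorithm must finish quickly on the first system and produce answers steadily on the second.

## 3 Preliminaries

**Labeled transition systems.** An LTS is a tuple $T=\langle Q,Act,R,I\rangle$ with finite sets of states $Q$ and actions $Act$, transitions $R\subseteq Q\times Act\times Q$, and initial states $I$. A *run* is a finite or infinite sequence $x_0a_0x_1\dots$ that starts in $I$ and follows $R$. Its sequence of states is a *path*.

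**Control strategy.** A *controller* is a map $f:Q^+\to2^{Act}$. The set $Runs(T|f)$ consists of the runs with $a_i\in f(x_0\dots x_i)$ for all $i$. The controller is *memoryless* if it depends only on the last state.

**Property.** A property is a set $P\subseteq Q^*\cup Q^\omega$. We write $T|f\models P$ if all controlled paths lie in $P$. Our properties contain all finite sequences, and they constrain the infinite ones in one of two ways.

- An ω-regular language $\mathcal L\subseteq\Sigma^\omega$ is fixed, and the input gives a labeling $\lambda:Q\to\Sigma$. A path is accepted if its label is in $\mathcal L$.
- The input gives *Rabin pairs* $(E,F)$ of subsets of $Q$. A set *satisfies* $(E,F)$ if it meets $E$ and avoids $F$. A path is accepted if the set of states it visits infinitely often satisfies some pair.

A language is *positional* if, in every two-player game with edges labeled by $\Sigma$, the player with that objective has a memoryless strategy that wins wherever she can win [4]. Examples include reachability, until, Büchi, co-Büchi, parity and Rabin objectives. Positionality is decidable in polynomial time from a deterministic parity automaton [4].

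**Listing.** An algorithm has *polynomial delay* if it lists its outputs without repetition, spending time polynomial in the input size before the first, between any two, and after the last. It is *output-polynomial* if its total time is polynomial in the sizes of its input and output.

## 4 Tolerance against perturbations

### 4.1 Tolerance definition

A perturbation is a set $d\subseteq Q\times Act\times Q$, and $T_d=\langle Q,Act,R\cup d,I\rangle$. It is *tolerable* if $T_d|f\models P$. Write $d\preceq d'$ if $Runs(T_d|f)\subsetneq Runs(T_{d'}|f)$, or if these sets are equal and $d\subseteq d'$.

**Definition 1** ([1])**.** The tolerance $\Delta(T,f,P)$ is the set of $\preceq$-maximal tolerable perturbations.

**Problem 1.** Given $T$, $f$ and $P$ with $T|f\models P$, list $\Delta(T,f,P)$.

### 4.2 From perturbations to graphs

Let $f$ be memoryless. Put $V=\{q: f(q)\ne\emptyset\}$. The *nominal graph* $N\subseteq V\times V$ contains $(q,q')$ if $(q,a,q')\in R$ for some $a\in f(q)$. When discussing graphs, we write $I$ for $I\cap V$. We assume this set is nonempty, since otherwise every perturbation is tolerable.

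A *graph* is a set $G\subseteq V\times V$. We write $G[X]=G\cap(X\times X)$, and $V(G)$ for the set of states reachable from $I$ in $G$. The graph $G$ is:

- *rooted* if all its edges start in $V(G)$;
- *good* if all its infinite paths from $I$ are in $P$;
- *admissible* if it is rooted and good and contains every nominal edge starting in $V(G)$;
- a *solution* if it is inclusion-maximal among admissible graphs.

For our properties, goodness is decidable in polynomial time by standard model checking. Define
$$d_G=(Q\times Act\times Q)\setminus\{(q,a,q'): q\in V(G),\ a\in f(q),\ q'\in V,\ (q,q')\notin G\}.$$

**Lemma 1.** The map $G\mapsto d_G$ is a bijection from the solutions to $\Delta(T,f,P)$. Solutions can be recognized in polynomial time. If $N\cup H$ is good, then a solution containing its reachable part can be computed in polynomial time.

### 4.3 Listing with hints

Both of our algorithms describe a solution gradually. We arrange that each partial description can be read back from a solution that completes it. A *hint* is a string of $O(\log n)$ bits, where $n$ is the input size.

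**Lemma 2.** Suppose there are polynomial-time procedures Step, Complete and Read with the following property. For every solution $G$ there are strings $\rho_0,\dots,\rho_s$, called *records*, with $\rho_0$ empty, such that:

1. $\rho_{i+1}=\mathrm{Step}(\rho_i,\eta)$ for some hint $\eta$;
2. each $\mathrm{Complete}(\rho_i)$ is a solution, and $\mathrm{Complete}(\rho_s)=G$;
3. $\rho_i=\mathrm{Read}(\mathrm{Complete}(\rho_i),\eta')$ for some hint $\eta'$.

Then the solutions can be listed with polynomial delay.

## 5 Tolerance with respect to positional properties

**Theorem 1.** For every fixed positional ω-regular language $\mathcal L$, Problem 1 for memoryless controllers can be solved with polynomial delay.

Fix a solution $G$ and let $S=V(G)$. Write $In(v)$ and $Out(v)$ for the neighborhoods of $v$ in $G$. The *color* of $v$ consists of $\lambda(v)$ and whether $v\in I$. *Bounded* means bounded in terms of $\mathcal L$ alone.

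### 5.1 The shape of a solution

We use the characterization of positionality by ε-completable automata. A parity automaton accepts when the least priority seen infinitely often is even.

**Fact 1** (Casares and Ohlmann [4, Theorem 3.1])**.** The language $\mathcal L$ is recognized by a complete deterministic parity automaton, with initial state $p_0$ and transition priorities in $\{0,\dots,2h-1\}$, whose states carry integer rankings $k_1,\dots,k_h$ with the following property. The language is unchanged if, for all $l$, we add ε-transitions $p\to p'$ of priority $2l-1$ whenever $k_l(p)\ge k_l(p')$, and of priority $2l-2$ whenever $k_l(p)>k_l(p')$.

All vectors are compared lexicographically. For $c\in\mathbb N^h$, define the vectors of length $h$
$$c^{[2l]}=(c_1,\dots,c_l,\infty,\dots,\infty),\qquad c^{[2l-1]}=(c_1,\dots,c_{l-1},c_l-\tfrac12,\infty,\dots,\infty).$$

**Fact 2** (progress measures [6]; see also [4, Section 2.1.3])**.** In a finite graph with priorities on edges, every cycle has an even least priority if and only if there is a map $\mu$ from vertices to $\mathbb N^h$ with $\mu(v)<\mu(u)^{[y]}$ for every edge $(u,v)$ of priority $y$.

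Put $\langle p,c\rangle=(k_1(p),c_1,\dots,k_h(p),c_h)$. A *signature* for $v\in S$ is an automaton state $p(v)$ together with a vector $c(v)\in\mathbb N^h$. If the transition from $p(v)$ on $\lambda(v)$ has target $p'$ and priority $y$, set
$$in(v)=\langle p(v),c(v)\rangle,\qquad out(v)=\langle p',c(v)^{[y]}\rangle .$$
These definitions give the following observation.

> (†) The comparison of $in(u)$ or $out(u)$ with $in(v)$ depends only on $\lambda(u)$, $p(u)$, $p(v)$, and the position and sign of the first difference, if any, between $c(u)$ and $c(v)$.

**Lemma 3.** The states of $S$ can be given signatures such that:

(a) $(u,v)\in G$ if and only if $out(u)>in(v)$;

(b) if $u,v$ have the same color and $in(u)\le in(v)$, then they have the same signature or $Out(u)\subsetneq Out(v)$.

Fix such signatures and order each color class by $in$. Along this order, $Out$ grows and $In$ shrinks. Tied states have the same signature.

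For $Y\subseteq S$, the *$Y$-type* of $v$ consists of its color, its edges to and from each element of $Y$, and which element of $Y$ it equals, if any. By (b), any threshold in a color class is detected by an edge to a single state. This gives a second observation.

> (‡) If a function on $S$ agrees on tied states and changes value boundedly often along each color class, then it is determined by the $Y$-type for some bounded $Y$.

Fix a congruence $\approx$ of finite index on $\Sigma^+$ such that $w_1w_2\dots\in\mathcal L$ if and only if $w_1'w_2'\dots\in\mathcal L$, whenever $w_i\approx w_i'$ for all $i$. Büchi's congruence has this property [20]. Two finite paths are *equivalent* if their labels are congruent. A *lasso* is a nonempty finite stem followed by a repeated loop. Two lassos are equivalent if their stems and their loops are.

**Lemma 4.** Every finite path of $G$ is equivalent to a path of $G$ of bounded length with the same ends.

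For $\theta\in\mathbb N^h$, split $S$ into three *parts* $S^<,S^=,S^>$ by comparing $c(v)$ with $\theta$.

**Lemma 5.** For every $\theta$ there is a bounded $Y$ such that the $Y$-type of a state determines its part. Moreover, the $Y$-types of $u$ and $v$ determine whether $(u,v)\in G$, unless both states lie in $S^<$ or both lie in $S^>$.

Intuitively, we can sweep through $G$ by increasing $\theta$, and the edges that cross the sweep line are described by boundedly many types.

### 5.2 Making partial descriptions readable

An arbitrary subgraph of $G$ may be unrecognizable once it is completed to a solution. We therefore add edges that make every relevant missing edge intolerable.

Let $r\in S$ maximize $out$. Since $G$ is rooted, $S=I\cup Out(r)$. For $z\in S$, consider the equivalence classes of lassos from $z$, and of paths from $z$ to $r$ with at least one edge. These sets of classes grow along each color class. By (‡), they are determined by the $Y_0$-type for some bounded $Y_0$ containing $r$.

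Let $Y\supseteq Y_0$ be bounded. For each $Y$-type $\tau$, choose a lowest member $\tau^-$ and a highest member $\tau^+$. Let $Y^+\supseteq Y$ be the set of these representatives. By Lemma 4 there is a bounded set $K\supseteq Y^+$ such that every finite path or lasso of $G$ is equivalent to one in $G[K]$ whose ends have the same $Y^+$-types. The only end of a lasso is its first state.

For $X\subseteq S$, let $H(Y,X)$ consist of $G[K]$ and the following edges, for each $z\in X$ of type $\tau$ and each $x\in K$:
$$(z,x)\ \text{ if }(\tau^-,x)\in G,\qquad (x,z)\ \text{ if }(x,\tau^+)\in G.$$
By monotonicity, $H(Y,X)\subseteq G$. It contains all edges of $G$ between $X$ and $Y$. It is rooted, because it contains a path from $I$ to $r$ and edges from $r$ to all noninitial states of $K\cup X$.

**Lemma 6.** Let $G'$ be any solution containing $H(Y,X)$.

(a) $G$ and $G'$ have the same edges between $X$ and $Y$.

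(b) If $x\notin S$ and all states of $S$ reachable from $x$ in $N$ lie in $X$, then $(r,x)\notin G'$.

(c) Let $U\subseteq S$ be a union of $Y$-types, and suppose the edges of $G$ between $U$ and $S\setminus U$ depend only on $Y$-types. If $G'\supseteq G[U\cup K]$, then $G'[U]=G[U]$.

Theorem 1 follows by applying Lemma 2 to the sweep.

*Remark 1.* Theorem 1 also holds if perturbations are ordered by inclusion, as in [2]. Add a letter $\checkmark$ and accept all words containing it. The language stays positional: force a $\checkmark$ where possible, and play for $\mathcal L$ elsewhere. Add to $V$ one state labeled $\checkmark$. Every solution contains all edges at this state, so it reaches all states. Its other edges form an arbitrary inclusion-maximal good supergraph of $N$. These supergraphs correspond to the inclusion-maximal tolerable perturbations.

## 6 Tolerance with respect to Rabin properties

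The exponent in Theorem 1 depends on the language. This matters when the condition grows with the system, as lists of fairness assumptions do. For Rabin conditions we remove this dependence.

**Theorem 2.** For memoryless controllers and Rabin pairs given in the input, Problem 1 can be solved with polynomial delay.

### 6.1 Chains of blocks

A nonempty set of states is *accepting* if it satisfies some pair, and *rejecting* otherwise. A *cycle* is a closed walk with at least one edge, and it is classified by its set of states. We delete from $V$ all states from which $N$ reaches a rejecting cycle, since no admissible graph reaches them. Thus $N$ has no rejecting cycle.

A union of rejecting sets is rejecting. Let $core(X)$ be the union of all rejecting subsets of $X$. It is computed by repeatedly removing $E$ when the current set satisfies $(E,F)$. The states of $X\setminus core(X)$ are the *leaders* of $X$. Every subset of $X$ that contains a leader is accepting.

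**Definition 2.** A *block* is an accepting set or a singleton. A *chain* is a sequence $(B_1,\dots,B_m)$ of disjoint blocks such that each $B_j\cup B_{j+1}$ is rejecting. Its *skeleton* consists of all edges from $B_a$ to $B_b$ with $a>b$, and all edges within a block that have a leader of that block as an end.

A graph is *saturated on $X$* if it is maximal among the graphs on $X$ without rejecting cycles. Every solution $G$ is saturated on $V(G)$.

**Lemma 7.** The strongly connected components of a saturated graph $G$, suitably ordered, form a chain. The graph $G$ is the union of the skeleton of this chain and the graphs $G[core(B)]$ for its accepting blocks $B$. Each of the latter is saturated on $core(B)$.

*Example 1.* Take the second system of Section 2 with three sites. Let the drone also succeed by eventually staying within the sunny sites 1 and 2. The whole state set is one block with leader $0$. Its core $\{1,2,3\}$ can be partitioned into four chains:
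$$(\{1,2\},\{3\}),\quad(\{3\},\{1,2\}),\quad(\{1\},\{3\},\{2\}),\quad(\{2\},\{3\},\{1\}).$$
They give the four elements of the tolerance.

We describe a solution $G$ in *phases*, one for each chain in this recursive decomposition. A phase has a state set $X$ and an initial set $J$. The first phase has $(X,J)=(V,I)$. Each accepting block $B$ with a nonempty core creates a later phase with $X=J=core(B)$. In every phase, $G[X]$ is a solution for the nominal graph $N[X]$ and the initial set $J$.

Phases are handled in order of creation. There are at most $|V|+1$ of them, since different accepting blocks have disjoint nonempty sets of leaders.

Within a phase, a set is *closed* if no edge of $N[X]$ leaves it. Let ${\uparrow}Y$ be the set of states with a path to $Y$ in $N[X]$, including $Y$ itself. Let $(B_1,\dots,B_m)$ be the chain of the phase, and put $L_j=B_1\cup\dots\cup B_j$.

**Lemma 8.** Each $L_j$ is closed, $B_m$ meets $J$, and $X\setminus L_{m-1}={\uparrow}B_m$. The block $B_m$ is computable from $L_{m-1}$ and a hint.

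### 6.2 Looking one block ahead

We never test whether a partial chain extends to a full one. We only look for one further block, which suffices to make the choices so far readable.

Fix closed sets $\emptyset=D_0\subset D_1\subset\dots\subset D_s=X$ that grow by one strongly connected component of $N[X]$ at a time. A *position* in a phase consists of $B_1,\dots,B_{j-1}$, an index $t$, and the set $A=L_j\cap D_t$, where $1\le j<m$.

**Definition 3.** A *witness* for this position is a chain $(C_1,\dots,C_k)$ in $X$, with $k=j+1$, such that $C_a=B_a$ for $a<j$, every $M_a=C_1\cup\dots\cup C_a$ is closed, $M_j\cap D_t=A$, and one of the following holds:

- (W1) $J\not\subseteq M_k$;
- (W2) $C_k$ meets $J$ and $D_t\setminus A\subseteq{\uparrow}C_k$.

By Lemma 8, $(B_1,\dots,B_{j+1})$ is a witness. It satisfies (W1) if $j+1<m$, and (W2) otherwise.

**Lemma 9.** Given a position, some witness can be computed in polynomial time.

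A record now consists of the chains of the finished phases, possibly followed by a position in the next phase. We compute a witness for that position. We treat each finished chain as a witness satisfying (W2), with $D_t=X$ and $A=L_{m-1}$.

Let $H$ consist of $N$, the skeletons of all these witnesses, and the following edges for each witness, where $Z=X\setminus M_k$:

- under (W1), the edges $Z\times M_k$ and $\{i\}\times(X\setminus{\uparrow}\{i\})$, for one $i\in J\setminus M_k$;
- under (W2), the edges $Z\times M_{k-1}$ and $C_k\times(X\setminus{\uparrow}C_k)$.

If both conditions hold, we use only (W2).

**Lemma 10.** The graph $H$ has no rejecting cycle. The record is computable from a hint and any solution that contains the reachable part of $H$.

Theorem 2 then follows from Lemma 2.

## 7 The boundary of tractability

Fix a Boolean function $\varphi:\{0,1\}^k\to\{0,1\}$. An instance of *$\varphi$ under fairness* gives sets $S_1,\dots,S_k\subseteq Q$ and any number of strong fairness pairs $(E,F)$. An infinite path is *fair* if, for each pair, it visits $F$ infinitely often whenever it visits $E$ infinitely often. The property requires $\varphi(b)=1$ on every fair path, where $b_l=1$ means that $S_l$ is visited infinitely often.

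By Zielonka's characterization [5], the condition defined by $\varphi$ is positional exactly when $\varphi^{-1}(0)$ is closed under bitwise OR.

**Theorem 3.** Consider Problem 1 for memoryless controllers and $\varphi$ under fairness. If $\varphi^{-1}(0)$ is closed under bitwise OR, it can be solved with polynomial delay. Otherwise, it has no output-polynomial algorithm unless P = NP.

For example, one recurring goal under strong fairness is tractable and two are not. In both cases, a single perturbation can be checked in polynomial time.

**Theorem 4.** Unless P = NP, Problem 1 has no output-polynomial algorithm in any of the following cases:

(a) the controller is memoryless, and the property is a conjunction of Büchi conditions given in the input;

(b) the controller is memoryless, and the property is given by a certain fixed ω-regular language;

(c) the controller has one bit of memory, and the property is given by Rabin pairs in the input.

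Parts (a) and (b) hold with $I=Q$, where ordering perturbations by $\preceq$ or by inclusion gives the same tolerance.

## 8 Related work

The closest works are [1–3]. The algorithm of [2] computes inclusion-maximal perturbations for safety properties over actions. Its running time is exponential in the size of the product system, and it has no output-sensitive guarantee. The method of [3] first restricts the candidate transitions and then examines all their subsets.

Other approaches to robust liveness take the perturbations as given [16], count disturbances [17], compute a numerical margin [19], or construct one sufficient environment assumption [18]. They do not list the maximal tolerable environments.

Our structural lemmas build on the theory of infinite games. Edge-maximal graphs for positional objectives are known to be ordered [7,8]. The signatures of Lemma 3 adapt the universal graph of Casares and Ohlmann [4]. Lemma 7 is an edge-maximal form of Rabin measures [9] and colourful decompositions [10]. Those works use such structures to certify properties or solve games. Our contribution is to list all the maximal ones that extend a given system.

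Lemma 2 is an instance of solution-graph traversal. This method was used for minimal feedback sets by Schwikowski and Speckenmeyer [11] and developed into proximity search by Conte et al. [12]. The case of one Büchi condition with all states initial is essentially a feedback arc set problem. Our lower bounds follow the pattern of Lawler, Lenstra and Rinnooy Kan [13], in which unsatisfiable formulas yield few maximal sets.

## 9 Conclusion

The tolerance of a memoryless controller can be listed with polynomial delay for every fixed positional ω-regular property, and for Rabin conditions given in the input. For Boolean combinations of "infinitely often" conditions under strong fairness, positionality is also necessary unless P = NP.

**Limitations and future work.** The algorithms have not been implemented. Their exponents are large, and they store every solution found. They also rely on every transition being a possible perturbation. With a prescribed set of candidate transitions, the Rabin pairs $(Q,\{q\})$ for $q\in Q$ already encode the listing of minimal directed cuts, which is hard [14]. We have not classified the fixed languages that are not positional. We also do not know whether Theorem 3 holds for the inclusion order.

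## Appendix

### A Proofs for Section 4

**Proof of Lemma 1.** For a perturbation $d$, let $G(d)$ be the reachable part of the graph on $V$ formed by the enabled transitions of $R\cup d$. A state outside $V$ ends a run, so $d$ is tolerable exactly when $G(d)$ is admissible. In that case $d\subseteq d_{G(d)}$, and hence $d\preceq d_{G(d)}$.

For admissible $G$ we have $G(d_G)=G$. The runs under $d_G$ that start in $V$ follow $G$ with arbitrary enabled actions, possibly with a last step out of $V$. Thus, for admissible $G$ and $G'$, we have $d_G\preceq d_{G'}$ exactly when $G\subseteq G'$. This proves the bijection.

If $G\subsetneq G'$ are admissible, then $G'\setminus G$ contains an edge $e$ starting in $V(G)$, because $G'$ is rooted. The reachable part of $N\cup G\cup\{e\}$ lies in $G'$, so it is good. Conversely, if $N\cup G\cup\{e\}$ is good for an edge $e\notin G$ starting in $V(G)$, its reachable part is a larger admissible graph. Testing single edges therefore decides maximality, and adding them greedily produces a solution. ∎

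**Proof of Lemma 2.** The *neighbors* of a solution $G'$ are the solutions of the form
$$\mathrm{Complete}(\mathrm{Step}(\mathrm{Read}(G',\eta'),\eta)).$$
There are polynomially many pairs of hints, so all neighbors can be computed in polynomial time. Outputs that are not solutions are discarded using Lemma 1.

By assumption, $\mathrm{Complete}(\rho_{i+1})$ is a neighbor of $\mathrm{Complete}(\rho_i)$. Every solution is therefore reachable from the completion of the empty record. Run a breadth-first search from there, store the discovered solutions in a trie, and output each solution when it leaves the queue. ∎

### B Proofs for Section 5

**Proof of Lemma 3.** Call an assignment of signatures *valid* if $k_1(p(v))\le k_1(p_0)$ for all $v\in I$. It defines the graph $\{(u,v)\in S\times S: out(u)>in(v)\}$.

We first show that this graph is good. Take one of its edges $(u,v)$, and let the transition from $p(u)$ on $\lambda(u)$ have target $p'$ and priority $y$. The first difference between $out(u)$ and $in(v)$ is at an entry $k_l$ or an entry $c_l$. Fact 1 gives an ε-transition from $p'$ to $p(v)$ of priority $y'=2l-2$ or $y'=2l-1$, respectively.

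The earlier entries agree and are therefore integers. Hence $y\ge2l-2$, and $c(u)$ and $c(v)$ agree before coordinate $l$. If $\min(y,y')=2l-1$, then also $c_l(v)<c_l(u)$. In all cases,
$$c(v)<c(u)^{[\min(y,y')]}.$$
Validity gives an ε-transition from $p_0$ to $p(v)$ for each initial $v$. Every infinite path from $I$ thus yields a run with ε-transitions, and this run is accepting by Fact 2. So the graph is good. If it contains $G$, it equals $G$ by maximality.

Next, form the product of $G$ with the deterministic automaton, restricted to the part reachable from $I\times\{p_0\}$. Since $G$ is good, Fact 2 gives a map $\mu$ on this product. Give each $v$ the signature $(p,\mu(v,p))$ that minimizes $\langle p,\mu(v,p)\rangle$ over its reachable copies. This assignment is valid. For $(u,v)\in G$, with $p'$ as above, the copy $(v,p')$ is reachable and
$$in(v)\le\langle p',\mu(v,p')\rangle<out(u).$$
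So some valid assignment satisfies (a).

Among those that do, choose one with the fewest distinct pairs (color, signature). Suppose $u,v$ violate (b). Out-neighborhoods are nested by (a), so $Out(v)\subseteq Out(u)$. Also $In(v)\subseteq In(u)$. Give the signature of $u$ to all states that have the color and signature of $v$. The assignment stays valid.

The two inclusions preserve all edges with one changed end. An edge with two changed ends implies $(v,v)\in G$, hence $(u,v)\in G$ and $(u,u)\in G$, so it is preserved too. The new assignment therefore defines $G$ with fewer pairs, a contradiction. ∎

**Proof of Lemma 4.** Let $v_0\dots v_s$ be shortest among the equivalent paths with the same ends. For $i\ge1$, the *key* of $i$ consists of $p(v_i)$ and the congruence class of the label of $v_0\dots v_{i-1}$. Let $\kappa$ be the number of possible keys.

If $i<j$ have the same key, then $(v_{i-1},v_j)\notin G$, since this edge would shorten the path. Hence $in(v_i)<in(v_j)$, and so $c(v_i)<c(v_j)$.

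Consider an interval of positive indices on which $c_1,\dots,c_{l-1}$ are constant. Suppose $c_l(v_{i-1})<c_l(v_i)$ within it. If the key of $i$ recurred at a later index $j$ of the interval, then $c_l(v_j)\ge c_l(v_i)$, and (†) would give $(v_{i-1},v_j)\in G$. Thus $c_l$ increases at most $\kappa$ times in the interval.

Between increases, $c_l$ is nonincreasing, so each key occurs with only one value of $c_l$. The interval therefore splits into at most $\kappa(\kappa+1)$ intervals on which $c_l$ is also constant. An interval on which all of $c$ is constant has at most $\kappa$ indices. Hence $s\le\kappa(\kappa^2+\kappa)^h$. ∎

**Proof of Lemma 5.** The *kind* of $v$ consists of its color, $p(v)$, and the position and sign of the first difference, if any, between $c(v)$ and $\theta$. There are boundedly many kinds.

Call a pair of states *covered* unless both lie in $S^<$ or both lie in $S^>$. For a covered pair, the kinds determine the position and sign of the first difference between the two vectors. By (†), they determine the edges between the states and the comparison of their $in$ values.

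It follows that no state from another part lies between two states of the same kind in a color class. Each color class thus splits into boundedly many intervals on which the part is constant.

On each such interval, restrict $In(v)$ and $Out(v)$ to the states that form a covered pair with $v$. These restrictions are monotone and depend only on the kind of $v$, so they change boundedly often. Apply (‡) to the function giving the part of $v$ and these two restrictions. ∎

**Proof of Lemma 6.** A finite graph that is not good has a violating lasso from $I$. In each case we turn such a lasso into a violating path of $G'$, a contradiction. We repeatedly replace pieces of paths by equivalent pieces in $G[K]$. Such a replacement preserves every end that lies in $Y^+$, and it preserves whether the first state is initial.

(a) The edges of $G$ between $X$ and $Y$ lie in $H(Y,X)$. Suppose $(y,z)\in G'\setminus G$, where $y\in Y$ and $z\in X$ has type $\tau$. Then $(y,\tau^-)\notin G$, so adding this edge to $G$ creates a violating lasso.

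Cut the lasso at each use of the new edge. This leaves a path from $I$ to $y$, paths from $\tau^-$ to $y$, and possibly a final lasso from $\tau^-$. Replace each piece by an equivalent one in $G[K]$. If $z\ne\tau^-$, then $\tau^-\notin Y$, so every piece after the first has an edge. Replace the first state of each such piece by $z$, using the edges of $H(Y,X)$. Joining the pieces by $(y,z)$ gives a violating path in $G'$.

For an edge $(z,y)$, argue in the same way with $\tau^+$, replacing the last state of each finite piece. If the first piece is the single state $\tau^+$, then $z$ is also initial.

(b) By maximality, $N\cup G\cup\{(r,x)\}$ has a violating lasso. It leaves $S$ only through $(r,x)$ and uses nominal edges until it returns. It therefore re-enters $S$ only in $X$. Each of its maximal pieces in $S$ is a path of $G$ ending in $r$, or a lasso of $G$.

Replace the first piece, and every piece starting in $Y$, by an equivalent one in $G[K]$. Any other piece starts at some $z\in X\setminus Y$, say of type $\tau$, and has an edge. By the choice of $Y_0$, an equivalent piece starts at $\tau^-$. Take it in $G[K]$ and replace its first state by $z$.

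If $(r,x)\in G'$, then $G'$ contains all nominal edges reachable from $x$. It then contains the resulting violating path.

(c) Suppose $e\in G'[U]\setminus G$, and take a violating lasso of $G\cup\{e\}$. Replace each maximal piece outside $U$ by an equivalent piece in $G[K]$ with the same end types. The new ends lie outside $U$ and have the same edges to and from $U$ as the old ones. The resulting violating path lies in $G[U\cup K]\cup\{e\}\subseteq G'$. ∎

**Proof of Theorem 1.** Order $V$ so that every state reachable from $v$ in $N$ precedes $v$ or lies in its strongly connected component. Let $V_t$ be the set of the first $t$ states. No nominal edge leaves $S$. Hence, for $x\in V_t\setminus S$, all states of $S$ reachable from $x$ in $N$ lie in $V_t$.

For bounded $Y\supseteq Y_0$, the *table* $(Y,t)$ has two components:

- the index $t$, the sets $Y$ and $K$, the graph $G[K]$, and the representatives $\tau^\pm$;
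- the set $S\cap V_t$ and the $Y$-type of each of its members.

The table determines $H(Y,S\cap V_t)$. Its first component fits in a hint. Its second component can be read from any solution $G'\supseteq H(Y,S\cap V_t)$. Indeed, Lemma 6(b) gives
$$S\cap V_t=\{v\in V_t: v\in I\text{ or }(r,v)\in G'\},$$
and Lemma 6(a) gives the types.

Let $\theta_1<\dots<\theta_m$ be the vectors $c(v)$ that occur. Put $U_0=\emptyset$ and $U_i=\{v:c(v)\le\theta_i\}$. For $i\ge1$, choose a bounded $Y_i\supseteq Y_0$ that satisfies Lemma 5 for $\theta_i$. Let $K_i$ be the set $K$ for $Y_i$. *Stage $i$* consists of $U_i$, the graph $G[U_i\cup K_i]$, and the table $(Y_i,|V|)$.

After the empty record, take the tables $(Y_0,t)$ for $t=0,\dots,|V|$, and then stage 0. Between stages $i$ and $i+1$, take the records consisting of stage $i$ and the table $(Y_{i+1},t)$, for $t=0,\dots,|V|$. We check the conditions of Lemma 2.

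*Step.* Starting a table, or extending it by one state, takes one hint. To pass to stage $i+1$, apply Lemma 5 with $S^<=U_i$. The set $U_{i+1}$ is a union of $Y_{i+1}$-types. The graph $G[U_{i+1}\cup K_{i+1}]$ is determined by $G[U_i]$, $G[K_{i+1}]$ and a relation on types. A hint specifies this union and this relation.

*Complete.* Take the union of the graphs $H(Y,S\cap V_t)$ of the tables in the record and, if present, $G[U_i\cup K_i]$. This is a rooted subgraph of $G$, so its union with $N$ is good. Lemma 1 extends it to a solution $G'$. At stage $m$ we have $U_m=S$, so $G'=G$.

*Read.* The record has at most two tables, which are recovered as above. A hint specifies which types form $U_i$. Lemma 6(c) gives $G[U_i]$. The edges between $U_i$ and $K_i\setminus U_i$ follow from a relation on types, also given by the hint. ∎

### C Proofs for Section 6

**Proof of Lemma 7.** Order the components $B_1,\dots,B_m$ so that no edge leads to a later one. An edge to an earlier component closes no cycle, so it belongs to $G$. A component with several states is the state set of a cycle, so it is accepting. Thus every component is a block.

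Let $Y$ be $B_j$ or $B_j\cup B_{j+1}$. Every cycle created by adding an edge within $Y$ stays in $Y$. If an end of that edge is a leader of $Y$, the cycle is accepting. Hence $G$ contains all such edges. A leader of $B_j\cup B_{j+1}$ would make this set strongly connected, so the set has no leader and is rejecting. The components therefore form a chain, and $G$ contains its skeleton.

A rejecting singleton has no loop, so all remaining edges lie in cores of accepting blocks. Adding a missing edge within such a $core(B_j)$ creates a rejecting cycle. This cycle lies in $B_j$, and hence in $core(B_j)$. ∎

**Proof of Lemma 8.** The solution contains all nominal edges starting in $L_m$, and none of its edges leads to a later block. Hence each $L_j$ is closed. Since $B_m$ is reachable, it meets $J$.

Let $Z=X\setminus(L_m\cup{\uparrow}B_m)$. Add the edges $B_m\times Z$ and all nominal edges starting in $Z$. No path leads from $Z$ back to $B_m$, so every new cycle is nominal. The result is admissible, and maximality gives $Z=\emptyset$. As $L_{m-1}$ is closed, $X\setminus L_{m-1}={\uparrow}B_m$.

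If $B_m$ is a singleton, a hint names it. Otherwise it satisfies a pair $(E,F)$. Put
$$B'=X\setminus\bigl(L_{m-1}\cup{\uparrow}(F\setminus L_{m-1})\bigr).$$
Then $B_m\subseteq B'$, the set $B'$ avoids $F$, and $L_{m-1}\cup B'$ is closed. Choose $g\in B_m\cap E$. Add all edges from $g$ to $B'\setminus B_m$ and all nominal edges starting in $B'\setminus B_m$. Every new cycle lies in $B'$ and is nominal or passes through $g$, so it is accepting. Maximality gives $B_m=B'$, and a hint names the pair. ∎

**Proof of Lemma 9.** A set $C$ is a block exactly when $g\in C$ and $C\cap F=\emptyset$ for one of polynomially many choices of $(g,F)$: either $g\in E$ for a Rabin pair $(E,F)$, or $F=X\setminus\{g\}$. Try all such choices $(g,F)$ for $C_j$ and $(g',F')$ for $C_k$. Also try both conditions (W1) and (W2), and all $i\in J$.

Use Boolean variables $u_x$ for $x\in M_j$ and $w_x$ for $x\in M_k$. The sets $M_a$ with $a<j$ are known. The requirements become the following clauses.

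- Closedness, $M_{j-1}\subseteq M_j\subseteq M_k$, and $M_j\cap D_t=A$ are unit clauses and implications between two variables.
- The conditions $g\in C_j$, $C_j\cap F=\emptyset$ and $g'\in C_k$ are unit clauses. The condition $C_k\cap F'=\emptyset$ is $w_x\to u_x$ for $x\in F'$.
- The set $C_j\cup C_k$ is rejecting exactly when $w_x\to\bigvee_{z\in F''\setminus M_{j-1}}w_z$ for every Rabin pair $(E'',F'')$ and every $x\in E''\setminus M_{j-1}$. If $j\ge2$, the analogous clauses with $u$ and $M_{j-2}$ make $C_{j-1}\cup C_j$ rejecting.
- For (W1), require $\neg w_i$.
- For (W2), require $w_x\wedge\neg u_x$ for $x=i$ and for every $x$ in a sink component of $N[D_t\setminus A]$.

The last requirement implies $D_t\setminus A\subseteq{\uparrow}C_k$. It is also necessary. A nominal path from such an $x$ to $C_k$ stays in $D_t$ and avoids the closed set $M_j$, so it stays in the component of $x$. Since $M_k$ is closed, that whole component lies in $C_k$.

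Every clause has at most one negative literal. Such dual-Horn formulas are solvable in polynomial time. ∎

**Proof of Lemma 10.** For the witness of one phase, partition $X$ into the ordered parts
$$\text{(W1)}\quad C_1,\dots,C_k,\ Z\setminus{\uparrow}\{i\},\ {\uparrow}\{i\};$$
$$\text{(W2)}\quad C_1,\dots,C_{k-1},\ Z\setminus{\uparrow}C_k,\ C_k,\ Z\cap{\uparrow}C_k.$$
Earlier phases add no edges within $X$. The edges that later phases add within $X$ lie in cores of accepting blocks. Hence no edge of $H[X]$ leads to a later part, and all edges inside a part other than $C_1,\dots,C_k$ are nominal.

A rejecting singleton block has no loop. So any rejecting cycle of $H[X]$ lies in the core of an accepting block. That core either has only nominal edges or is the state set of another phase in the record. Induction on $|X|$ shows that $H$ has no rejecting cycle.

Under (W1), all states outside ${\uparrow}\{i\}$ are reachable from $i$. Under (W2), the block $C_k$ and all states outside ${\uparrow}C_k$ are reachable from $J$. In particular, $M_k$ is reachable. All later phases take place inside the set $M_k$ of the first, so these states are reachable from $I$.

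Let $G'$ be a solution containing the reachable part of $H$. It contains every skeleton. It has no edge from $C_a$ to $C_b$ with $a<b$, because such an edge would close a cycle with the rejecting state set $C_a\cup\dots\cup C_b$. Therefore $C_1,\dots,C_a$, in order, are the strongly connected components of $G'[M_a]$.

Let $y_a$ be a leader of $C_a$, or its only state. Define
$$low(y_a)=X\setminus{\uparrow}\bigl(\{y_a\}\cup\{x\in X:(x,y_a)\in G'\}\bigr).$$
We claim that $low(y_a)=M_{a-1}$, except that for $a=k$ under (W2) we claim equality only within $D_t$.

The set $M_{a-1}$ is closed and has no edge to $y_a$, so it lies in $low(y_a)$. Every state of $M_k\setminus M_{a-1}$ equals $y_a$ or has a skeleton edge to it. It remains to consider $x\in Z$.

- Under (W1), either $x\in{\uparrow}\{i\}$ and $(i,y_a)\in G'$, or $x$ is reachable and $(x,y_a)\in G'$.
- Under (W2) with $a<k$, either $x\in{\uparrow}C_k$, or $x$ is reachable and $(x,y_a)\in G'$.
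- Under (W2) with $a=k$, if $x\in D_t$ then $x\in{\uparrow}C_k$.

In each case $x\notin low(y_a)$, which proves the claim.

We now recover the record. A hint gives the number of finished phases. If the first phase is finished, the state $y_m$ gives $L_{m-1}$, and hence $B_1,\dots,B_{m-1}$. Lemma 8 gives $B_m$. The chain of each later finished phase covers its set $X$, so it consists of the components of $G'[X]$ and needs no hint.

For the position, $y_j$ gives $M_{j-1}=L_{j-1}$, and hence $B_1,\dots,B_{j-1}$. Finally, $t$ and $y_k$ give $A=low(y_k)\cap D_t$. We have used a constant number of states and indices. ∎

**Proof of Theorem 2.** Given a solution $G$, take the records that pass through its phases in order, and through the positions of each phase by increasing $j$ and then $t$.

Step extends $A$ by one component or leaves it unchanged, starts the next block, or finishes the phase using Lemma 8. Each of these takes one hint. Complete builds $H$ using Lemma 9 and extends its reachable part using Lemma 1. Read is given by Lemma 10.

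For the last record, the skeletons together form $G$ by Lemma 7, so Complete returns $G$. Lemma 2 applies, with hints of at most an absolute constant times $\log n$ bits. ∎

### D Proofs for Section 7

All lower bounds use the same family of sets. Let $\psi$ be a CNF formula with variables $x_1,\dots,x_\nu$ and nonempty clauses $C_1,\dots,C_m$. Assume $m\ge2$ and that no clause contains complementary literals. Call a set of literals *light* if it misses some clause or contains no complementary pair.

The formula is satisfiable exactly when some maximal light set meets every clause. If it is unsatisfiable, every maximal light set is the complement of a clause, so there are at most $m$ of them. An output-polynomial algorithm for listing these sets would thus decide satisfiability. Run it for the time allowed on $m$ outputs, and accept if it fails to halt or outputs a set meeting every clause. The same argument applies to sets of literal occurrences.

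Unless stated otherwise, the constructions use one action, which is enabled everywhere.

**Proof of Theorem 3.** Identify bit vectors with subsets of $\{1,\dots,k\}$, and suppose $\varphi^{-1}(0)$ is closed under union. For each $\gamma$ with $\varphi(\gamma)=1$, we create one Rabin pair $(E,F)$, with $F=\bigcup_{l\notin\gamma}S_l$.

If no zero of $\varphi$ is contained in $\gamma$, let $E=Q$. Otherwise there is a largest such zero $\gamma'\subsetneq\gamma$, and we let $E=\bigcup_{l\in\gamma\setminus\gamma'}S_l$. A path with vector $\gamma$ satisfies this pair, and every path satisfying the pair satisfies $\varphi$. Moreover, a path is unfair exactly when it satisfies one of the fairness pairs read as a Rabin pair. Theorem 2 applies.

Now suppose $\varphi(\alpha)=\varphi(\beta)=0$ and $\varphi(\alpha\cup\beta)=1$. The states are the literals of $\psi$ together with
$$O=\{o,s_\alpha,s_\beta,g_1,\dots,g_\nu\}.$$
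The only initial state is $o$. There are nominal edges in both directions between $o$ and each other state of $O$, and from each literal to $o$. The set $S_l$ contains $s_\alpha$ if $l\in\alpha$, contains $s_\beta$ if $l\in\beta$, and contains nothing else. Writing $Lit$ for the set of literals, the fairness pairs are, for all $i$ and $j$,
$$(Q,\{s_\alpha,s_\beta\}),\quad(\{s_\beta\},Lit),\quad(\{s_\alpha\},C_j),\quad(\{s_\alpha\},\{g_1,\dots,g_\nu\}),$$
$$(\{g_i\},\{x_i,s_\beta\}),\quad(\{g_i\},\{\bar x_i,s_\beta\}).$$
A cycle violates the property exactly when it is fair and contains exactly one of $s_\alpha,s_\beta$. This happens in two ways:

1. It contains $s_\beta$ and a literal, but not $s_\alpha$.
2. It contains $s_\alpha$ but not $s_\beta$, meets every clause, contains some $g_i$, and contains $x_i$ and $\bar x_i$ for each $g_i$ on it.

The nominal system reaches no literal, so it satisfies the property.

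Let $D$ be the set of literals reached in an admissible graph. The graph has no edge from $O\setminus\{s_\alpha\}$ to a literal, since that would give a cycle of the first form. So each literal of $D$ is reached from $s_\alpha$ through literals only. If $D$ met every clause and contained $x_i$ and $\bar x_i$, then $\{o,s_\alpha,g_i\}\cup D$ would be the state set of a cycle of the second form. Thus $D$ is light.

Conversely, for light $D$, let $G_D$ contain all edges on $O\cup D$ except those from $O\setminus\{s_\alpha\}$ to $D$. It has no cycle of either form, so it is admissible. Every admissible graph lies in some $G_D$, and $G_D\subseteq G_{D'}$ exactly when $D\subseteq D'$. The solutions therefore correspond to the maximal light sets. ∎

**Proof of Theorem 4.** In (a) and (b), all states are initial. We designate certain sets of states as *regions* and require that the complement of each region be visited infinitely often. A graph meets this requirement exactly when every region induces an acyclic subgraph.

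(a) The *base states* are $h_1,\dots,h_m$, with $h_{m+1}=h_1$, and the occurrences $(j,\ell)$ for $\ell\in C_j$. The edges $h_j\to(j,\ell)$ are nominal. Call the edges $(j,\ell)\to h_{j+1}$ *optional*.

For every other ordered pair $(u,v)$ of distinct base states, add a state $z_{uv}$, nominal edges $v\to z_{uv}\to u$, and the region $\{u,v,z_{uv}\}$. These regions forbid all loops and the edges $(u,v)$, $(u,z_{uv})$ and $(z_{uv},v)$. They impose no other constraint.

For each pair of complementary occurrences, add the region consisting of all base states except the other occurrences in those two clauses. Let $D$ be the set of occurrences whose optional edges are present. In a graph without forbidden edges, this region contains a cycle exactly when $D$ contains the pair and meets every clause.

Thus a supergraph of $N$ is good exactly when it has no forbidden edge and $D$ is light. The solutions correspond to the maximal light sets of occurrences.

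(b) We may assume that each clause has at most three literals and each variable has at most three occurrences [15]. A *switch* for a literal is an edge between two fresh nodes. Build a digraph $\Gamma$ from:

- paths $r_1\to\dots\to r_\nu$ and $r'_1\to\dots\to r'_\nu\to h_0$;
- for each $i$, a path from $r_i$ to $r_i'$ through a switch for $x_i$ and then a switch for $\bar x_i$;
- for each $j$ and $\ell\in C_j$, a path from $h_{j-1}$ to $h_j$ through a switch for $\ell$;
- an edge $h_m\to r_1$.

Let $\Gamma_D$ be obtained by deleting the switch edges of literals outside $D$. Then $\Gamma_D$ is acyclic exactly when $D$ is light.

Obtain $M$ from $\Gamma$ by identifying all switches of each literal. The digraph $M$ has bounded degree and no loops or 2-cycles. Each of its nodes has at most four preimages, which we number. Give its nodes *tags* from a fixed finite set so that distinct nodes within undirected distance two have different tags.

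Label each node with its tag and a finite table. For each preimage of the node and each tag of an out-neighbor, the table lists the preimages of that neighbor that follow it in $\Gamma$. A fixed nondeterministic automaton can guess preimages while reading these labels. It accepts an infinite path of $M$ exactly when that path lifts to $\Gamma$. We let it reject upon reading any other kind of label.

It remains to forbid edges outside $M$. For each unordered pair of tags, possibly equal, the nodes with these tags induce in $M$ a disjoint union of edges and isolated nodes. List these components once in some order and once in the reverse order, placing tails before heads both times.

Thread a nominal path through each list, inserting a fresh *connector* state between consecutive nodes. Label each connector by its pair of tags and its list number. The states of each thread form a region. There are boundedly many regions, each defined by labels.

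A region forbids exactly its loops and its backward edges. Every edge of $M$ goes forward in each region containing both its ends. Every other edge between nodes of $M$ is forbidden by some region.

Let $\mathcal L$ require that each region be left infinitely often and that the lifting automaton reject. This is a fixed ω-regular language. The nominal graph consists of the threads and all edges of $M$ other than switches. A supergraph of it is good exactly when it has no forbidden edge and the literals of its switches form a light set. Again, the solutions correspond to the maximal light sets.

(c) Start from the construction for Theorem 3. Delete $s_\beta$ and the pair $(\{s_\beta\},Lit)$, and remove $s_\beta$ from the other pairs. Add a state $\bot$ with a nominal loop, belonging to none of the sets in the pairs. Read the remaining pairs as Rabin pairs. Then $\{\bot\}$ is rejecting, and the rejecting cycles that avoid $\bot$ are exactly those of the second form.

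Add a second action, with a nominal transition from each literal to $\bot$. The controller always enables the first action. It also enables the second when the current state is a literal and the previous state was $o$ or some $g_i$. This takes one bit of memory.

Under a tolerable perturbation, $\bot$ is unreachable, so the second action is never enabled. The controlled runs are then the paths of a graph with no edge from $o$ or any $g_i$ to a literal. As before, the maximal tolerable sets of runs correspond to the maximal light sets.

Finally, the union of two perturbations with the same controlled runs has those same runs, by induction on the length of a run. Each maximal set of runs therefore contributes exactly one element of $\Delta$. ∎
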